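# Exponentially Many Local Minima under Bounded Noise: Exact Orders for Robust M-Estimation of Location

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which sets can be local minima of a robust location objective when the noise is bounded by κ. For the Cauchy and Geman–McClure losses of unit scale, we answer this on the line. The least noise level at which all points of a finite set Z can be local minima is $\frac2\pi\log\sum_{z\in Z}e^{\pi|z|/2}$, up to an absolute additive constant. The same formula holds in every dimension for points on a line through the ground truth. We then show that the largest number of local minima for n univariate samples has order $\frac n\kappa\log(1+\frac\kappa n e^{\pi\kappa/2})$, uniformly in n ≥ 1 and κ ≥ 1. The worst case over n is therefore $\Theta(e^{\pi\kappa/2})$, whereas it is known to be Θ(κ²) for the Welsch loss. For the Geman–McClure loss, this many minima can even be global. As a consequence, we find the worst-case order of the number of atoms of the nonparametric maximum likelihood estimator of a Cauchy mixture.**

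***Index Terms*—Robust location estimation, M-estimator, Cauchy likelihood, number of modes, worst-case noise.**

## I. Introduction

A location parameter is often estimated by minimizing a sum of slowly growing losses of the residuals [2]. The Cauchy, Geman–McClure and Welsch losses are standard choices, and each makes the objective non-convex. Yang, Zhao and Sun [1] study this objective when every noise vector has norm at most κ. They show that each stationary point lies within κ of the ground truth. Under bounds on the derivatives of the loss, they also show that the minimum is unique for small κ.

Their error bound treats stationary points one at a time. It is natural to ask what a noise bound implies about all of them together: which configurations of local minima can occur, and how large can they be?

One line of research counts local optima in terms of the sample size n. The univariate Cauchy likelihood has long been known to be multimodal [3], and a degree count allows at most n local maxima. For independent Cauchy samples, the number of non-global maxima is asymptotically Poisson with mean 1/π [4]. Related counting problems have been studied for Gaussian mixtures [5], [6] and logarithmic potentials [7]. These results do not use the noise level.

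A second line counts optima in terms of the range of the data. A univariate mixture of standard Gaussians with means in [−κ, κ] has O(κ²) modes for κ ≥ 1 [8], [9], and this order is attained [10]. This settles the count for the Welsch loss. We know of no corresponding result for the other two losses. Spacing the samples so that each has its own well gives only O(κ) minima.

In this paper, we show that the correct order for both losses is $e^{\pi\kappa/2}$. The error bound of [1] remains true along any line, up to an additive constant, when the largest error is replaced by a log-sum-exp of all the errors. Conversely, this is the only restriction, again up to a constant. We also determine the joint dependence of the count on n and κ.

Several of our tools come from earlier work. Modes are counted by complex analysis in [8], [9], and the use of an internally tangent disc to count zeros goes back to [11]. We use a known Bernstein inequality for rational functions (see [12]) and include its short proof. Equal sample weights are obtained by the fixed-point method of [13], [14]. The main new ingredients are Lemma 10 and the construction in Appendix C. Proofs are given in the appendices.

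## II. Problem Formulation

The samples are $\boldsymbol x_j=\boldsymbol\mu^\star+\boldsymbol\varepsilon_j\in\mathbb R^p$ for $j=1,\dots,n$, and the estimator minimizes

$$\mathcal L(\boldsymbol\mu)=\frac1n\sum_{j=1}^n\ell\big(\|\boldsymbol x_j-\boldsymbol\mu\|^2\big).\tag{1}$$

**Assumption 1.** *The loss satisfies $\ell(0)=0$ and $\ell'(r)=(1+r/\phi)^{-\beta}$, where $\phi>0$ and $\beta>1/2$.*

Up to a constant factor, β = 1 is the Cauchy loss and β = 2 is the Geman–McClure loss. For β ≥ 2 and p = 1, minimizing (1) means maximizing a density estimate whose kernel is a Student density with 2β − 3 degrees of freedom.

**Assumption 2** (Worst-case Noise)**.** *We have $\|\boldsymbol\varepsilon_j\|\le\kappa$ for every j.*

*Remark 3.* By translation and scaling, we take $\boldsymbol\mu^\star=\mathbf 0$ and φ = 1. For general φ, all lengths below should be divided by $\sqrt\phi$.

For a finite nonempty set $Z\subset\mathbb R$, define its *soft radius* and its *crowding* by

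$$\Lambda(Z)=\frac2\pi\log\sum_{z\in Z}e^{\pi|z|/2},\qquad \Delta(Z)=\max_{t\in\mathbb R}\sum_{z\in Z}\frac1{1+(t-z)^2}.$$

The soft radius is at least $\max_{z\in Z}|z|$ and at least $\frac2\pi\log|Z|$. The crowding lies between 1 and |Z|.

We write $I=[-\kappa,\kappa]$ and $S=\{w\in\mathbb C:|\operatorname{Im}w|<1\}$. The positive constants c and C depend only on β and may change between lines. The notation $A\asymp B$ means $cB\le A\le CB$.

## III. Geometric Analysis

We begin with a restriction that all stationary points on a line obey jointly.

**Theorem 4** (Joint Error Bound)**.** *Suppose Assumptions 1 and 2 hold. Let $\boldsymbol e$ be a unit vector and let $\boldsymbol b\perp\boldsymbol e$. The set Z of stationary points of $t\mapsto\mathcal L(\boldsymbol b+t\boldsymbol e)$ satisfies*

$$\sum_{z\in Z}e^{\pi|z|/2}\le10(1+2\beta)\,e^{\pi\kappa/2}.\tag{2}$$

*The same holds if the samples in (1) have arbitrary positive weights.*

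Thus Λ(Z) ≤ κ + C for all n and p. Only boundedly many stationary points can lie near the ends of I, but (2) leaves room for exponentially many near the center. The next theorem shows that this room can be used in any way we like.

**Theorem 5** (Prescribed Local Minima)**.** *Let β ∈ {1, 2} and p = 1. There is an absolute constant $C_0\ge1$ with the following property. Suppose that Z is finite and nonempty, and that*

$$\kappa\ge\Lambda(Z)+C_0,\qquad n\ge C_0\,\kappa\,\Delta(Z).$$

*Then for any real numbers $(\alpha_z,\alpha_z')_{z\in Z}$ there are samples $x_1,\dots,x_n\in I$ and a number ε > 0 such that*

$$\mathcal L'(z)=\epsilon\alpha_z,\qquad\mathcal L''(z)=\epsilon\alpha'_z\qquad(z\in Z).$$

*In particular, all points of Z can be made nondegenerate local minima.*

For the Geman–McClure loss and its lighter-tailed relatives, we can also prescribe the solution set of the estimation problem.

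**Theorem 6** (Prescribed Global Minima)**.** *Let β ≥ 2 and p = 1. If Z is finite and nonempty and κ ≥ Λ(Z) + C, then there is a finite sample in I for which the set of global minimizers of $\mathcal L$ is exactly Z.*

Both constructions carry over to $\mathbb R^p$ by placing the samples on a line through the origin, since projection onto that line decreases every distance in (1). Together with Theorem 4, this gives the following characterization.

**Corollary 7** (Required Noise Level)**.** *Let β = 1 or β ≥ 2, and let $\boldsymbol e\in\mathbb R^p$ be a unit vector. Let $\kappa_p(Z)$ be the infimum of the noise levels at which some sample makes every point $z\boldsymbol e$, $z\in Z$, a local minimum. Then, for all p and all finite nonempty Z,*

$$|\kappa_p(Z)-\Lambda(Z)|\le C.$$

For example, N prescribed local minima in [−1, 1] require noise level $\frac2\pi\log N+O(1)$, wherever they are placed.

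Next, let $\mathcal N(n,\kappa)$ be the largest number of local minima of $\mathcal L$ over all univariate samples of size n in I.

**Theorem 8** (Number of Local Minima)**.** *Let β ∈ {1, 2}. For all n ≥ 1 and κ ≥ 1,*

$$\mathcal N(n,\kappa)\asymp\frac n\kappa\log\Big(1+\frac\kappa n\,e^{\pi\kappa/2}\Big).\tag{3}$$

By (3), the worst case over n has order $e^{\pi\kappa/2}$, and order $\kappa e^{\pi\kappa/2}$ samples are necessary and sufficient to reach it.

For a given large n, there is a transition at $\kappa_n=\frac2\pi\log n$. Fix δ ∈ (0, 1), and let the constants depend on δ.

| Noise level | Order of $\mathcal N(n,\kappa)$ |
|---|---|
| $\kappa=(1-\delta)\kappa_n$ | $n^{1-\delta}$ |
| $\kappa=\kappa_n$ | $n\log\log n/\log n$ |
| $\kappa\ge(1+\delta)\kappa_n$ | $n$ |

Hence logarithmic noise already permits as many local minima as unbounded noise, up to a constant factor.

## IV. Consequences and Limitations

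### A. Nonparametric maximum likelihood

Let β ≥ 2, and let K be the probability density proportional to $(1+t^2)^{1-\beta}$. The case β = 2 is the Cauchy density. A nonparametric maximum likelihood estimator (NPMLE) is a probability measure Π that maximizes $\sum_j\log(K*\Pi)(x_j)$. With a Gaussian kernel and data in I, the NPMLE has O(1 + κ²) atoms [9]. Student kernels admit no polynomial bound.

**Corollary 9** (Size of the NPMLE)**.** *Over all finite samples in I, the largest number of atoms of an NPMLE with kernel K is $\asymp e^{\pi\kappa/2}$.*

### B. Depth of the minima

Crowded minima must be shallow. If N stationary points lie in [−1, 1], then (13) below gives $|\mathcal L'|\le C(\tanh\pi)^N$ on that whole interval. In the extremal examples the gradient there is doubly exponentially small in κ, so a stopping rule based on its size cannot distinguish the minima at any practical tolerance.

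### C. Minima that are not collinear

Theorem 4 does not bound the total count when p ≥ 2. For β = 2, take the vertices of a regular n-gon of radius κ > 1 in the plane. The Laplacian of $\mathcal L$ at the center is $4(1-\kappa^2)(1+\kappa^2)^{-3}<0$. Every global minimizer is therefore off-center, and rotation gives at least n of them. For the Cauchy loss this example fails. Our lower bounds hold for that loss in all dimensions, but we do not determine its total count for p ≥ 2.

## V. Conclusion

Along a line through the ground truth, the soft radius determines the noise level needed to produce a set of local minima, up to an additive constant. For the Cauchy and Geman–McClure losses, we used this to find the order of the univariate count for every sample size and noise level. The exponential rate comes from the singularities of the loss at the complex residuals $\pm i\sqrt\phi$, which the Welsch loss does not have.

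## Appendix A: Proof of Theorem 4

Put $a_j=\langle\boldsymbol x_j,\boldsymbol e\rangle\in I$ and $h_j^2=1+\|\boldsymbol b-\boldsymbol x_j+a_j\boldsymbol e\|^2$. The derivative along the line is

$$f(t)=\frac2n\sum_j(t-a_j)\big(h_j^2+(t-a_j)^2\big)^{-\beta}.$$

Its real zeros lie in I. Each base has positive real part on S, so f is holomorphic there.

Let $A_j=\kappa+1-a_j\ge1$. For $s\in S$ with imaginary part y, we have $|A_j-s|\le(1+|s|)A_j$ and

$$|h_j^2+(A_j-s)^2|\ge(1-y^2)\big(h_j^2+(A_j-\operatorname{Re}s)^2\big)\ge\frac{(1-y^2)(h_j^2+A_j^2)}{(1+|s|)^2}.$$

All terms of f(κ + 1) are positive. Comparing term by term, with any positive weights, gives

$$|f(\kappa+1-s)|\le(1+|s|)^{1+2\beta}(1-y^2)^{-\beta}f(\kappa+1).\tag{4}$$

Define

$$G(w)=\frac{f(\kappa+1+\frac2\pi\log w)}{f(\kappa+1)},\qquad|w-1|<1.$$

Then G is holomorphic and G(1) = 1. Since β > 1/2, it extends continuously to the closed disc with G(0) = 0.

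On the circle $w=1+e^{i\theta}$, $|\theta|<\pi$, the point $s=-\frac2\pi\log w$ has $y=-\theta/\pi$. The mean of $-\log(1-y^2)$ is therefore $2-2\log2<0.62$. By Parseval's identity, the mean of $|s|^2$ is $\frac4{\pi^2}\sum_{k\ge1}k^{-2}=\frac23$. Hence the mean of $\log(1+|s|)$ is at most $\log(1+\sqrt{2/3})<0.6$. By (4) and subharmonicity,

$$\frac1{2\pi}\int_{-\pi}^{\pi}\log^+|G(1+re^{i\theta})|\,d\theta\le1+2\beta\qquad(0<r\le1).\tag{5}$$

Each $z\in Z$ gives a zero $w_z=e^{-\pi(\kappa+1-z)/2}\in(0,1)$ of G. Jensen's formula, with $r\uparrow1$, yields

$$\sum_zw_z\le\sum_z\log\frac1{1-w_z}\le1+2\beta.$$

Add the same inequality for the direction $-\boldsymbol e$. Since $2e^{\pi/2}<10$, we obtain (2). ∎

## Appendix B: Proof of Theorem 5

Write Λ = Λ(Z), Δ = Δ(Z) and $\rho(t)=\ell(t^2)$. Set

$$\Psi(x)=\big(\rho'(z-x),\rho''(z-x)\big)_{z\in Z}\in\mathbb R^{2|Z|},\qquad R_v(x)=\langle v,\Psi(x)\rangle.$$

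The derivatives to be prescribed form the vector $\frac1n\sum_j\Psi(x_j)$. The following lemma shows, quantitatively, that Ψ(I) lies in no half-space bounded by a hyperplane through the origin.

**Lemma 10.** *There is an absolute constant L such that, if κ ≥ Λ + L and v ≠ 0, then*

$$\max_IR_v>0,\qquad\int_I|R_v'|\le C\kappa\Delta\max_IR_v.$$

*Proof.* We take L ≥ 8 and write $R=R_v$.

*Step 1: a weighted version of R has mean zero.* For real t,

$$\rho'(t)=2\operatorname{Re}\frac1{t+i}\quad(\beta=1),\qquad\rho'(t)=-\operatorname{Im}\frac1{(t+i)^2}\quad(\beta=2).$$

Hence there is a nonzero function

$$F(w)=\sum_{z\in Z}\Big(\frac{a_z}{(w-z)^\beta}+\frac{b_z}{(w-z)^{\beta+1}}\Big),\qquad a_z,b_z\in\mathbb R,$$

with $R(x)=\operatorname{Re}F(x+i)$ if β = 1 and $R(x)=\operatorname{Im}F(x+i)$ if β = 2. The rational function R has a pole at some point z − i, so it is not identically zero.

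On the upper half-plane, define $\Phi(\zeta)=q(\zeta)F(\zeta+i)$, where

$$q(\zeta)=\frac{\kappa}{\sqrt{\kappa^2-\zeta^2}}\quad(\beta=1),\qquad q(\zeta)=-i\quad(\beta=2).$$

The square root is chosen positive on (−κ, κ). Let $u=\operatorname{Re}\Phi$ on the real line. Since q is purely imaginary outside I,

$$u=|q|R\ \text{ on }I,\qquad|u(x)|=|q(x)|\,|\operatorname{Im}F(x+i)|\ \text{ outside }I.\tag{6}$$

The function Φ is holomorphic, is $O(|\zeta|^{-2})$ at infinity, and has at worst inverse square-root singularities at ±κ. Cauchy's theorem gives

$$\int_{\mathbb R}u=0,\qquad\Phi(\zeta)=\frac1{\pi i}\int_{\mathbb R}\frac{u(t)}{t-\zeta}\,dt.$$

Rescale v so that $\int|u|=1$. Then $|\Phi(\zeta)|\le1/\operatorname{Im}\zeta$. On the real line, Im Φ is the Hilbert transform of u. Kolmogorov's weak-type inequality therefore gives $|\{t:|\Phi(t)|>\lambda\}|\le C/\lambda$. Integrating this against $d\lambda/\lambda$ over $\lambda>1/\delta$, we get

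$$\int_{\mathbb R}\log^+\big(\delta|\Phi(t)|\big)\,dt\le C\delta\qquad(\delta>0).\tag{7}$$

*Step 2: F is controlled beyond the soft radius.* Fix x > κ; the case x < −κ is symmetric. Put $d=x-\Lambda\ge L$. Let $m=\sqrt{xd}/\kappa$ if β = 1, and m = 1 if β = 2. Since $x-\kappa\le d\le x$,

$$\frac1{|q(\zeta)|}\le2m\Big(1+\frac{|\zeta-x|}d\Big)\qquad(\operatorname{Im}\zeta\ge0).\tag{8}$$

We claim that

$$|F(w)|\le\frac{Cm}{\big||\operatorname{Im}w|-1\big|}\qquad\text{for }|w-x|\le d/2.\tag{9}$$

For $|\operatorname{Im}w|>1$, this follows from (8), the bound on Φ, and the symmetry $F(\bar w)=\overline{F(w)}$.

For $w\in S$, put $\delta=1-|\operatorname{Im}w|$ and consider

$$B(w)=\prod_{z\in Z}\tanh\frac{\pi(w-z)}4.\tag{10}$$

Each factor has modulus at most 1 on S and exactly 1 on ∂S. The function $FB^3$ is bounded and holomorphic on the closed strip.

In the disc of (9) we have $\operatorname{Re}w\ge\Lambda+1$. The numbers $\epsilon_z=e^{-\pi(\operatorname{Re}w-z)/2}$ then sum to at most $e^{-\pi/2}<1/4$. Hence

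$$|B(w)|\ge\prod_z\frac{1-\epsilon_z}{1+\epsilon_z}\ge1-2\sum_z\epsilon_z\ge\frac12.$$

Let ω be the density of the real part of a boundary point distributed according to harmonic measure of S at w. Comparison with half-planes gives $\omega\le2/(\pi\delta)$. Also, $\int(t-\operatorname{Re}w)^2\omega(t)\,dt=1-(\operatorname{Im}w)^2\le1$. Since $|F(t\pm i)|=|\Phi(t)|/|q(t)|$, subharmonicity gives

$$\log|F(w)B(w)^3|\le\int\omega\log|\Phi|+\int\omega\log\frac1{|q|}\le\Big(\log\frac1\delta+C\Big)+\log(4m).$$

We used (7) for the first integral, and (8) with concavity of the logarithm for the second. This proves (9).

*Step 3: little of u lies outside I.* The function F is holomorphic on the disc of (9). At the boundary point of angle θ,

$$\frac{d\,|F|}m\le\frac C{\big||\sin\theta|-2/d\big|}.$$

The logarithm of the right side is bounded in $L^1(d\theta)$, uniformly in d ≥ 8. The Poisson inequality for log|F| therefore gives $|F|\le Cm/d$ on $|w-x|\le d/4$. Cauchy's estimate then gives $|F'|\le Cm/d^2$ on $|w-x|\le1$. Because F(x) is real,

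$$|F(x+i)|\le Cm/d,\qquad|\operatorname{Im}F(x+i)|\le Cm/d^2.\tag{11}$$

For both losses, $|q(x)|m\le\sqrt{d/(x-\kappa)}$. Since $d\ge x-\kappa+L$, equations (6) and (11) imply

$$\int_{\mathbb R\setminus I}|u|\le C\int_0^\infty\frac{dt}{\sqrt t\,(t+L)^{3/2}}=\frac{2C}L.$$

Fix L so that this is at most 1/4. The positive part of u has total integral 1/2, so its integral over I is at least 1/4. As $\int_I|q|\le\pi\kappa$, we conclude that

$$\max_IR\ge\frac1{4\pi\kappa}.$$

*Step 4: variation.* It remains to prove $\int_I|R'|\le C\Delta$. Let $T(x)=R(x)\,\kappa^2/(\kappa^2+x^2)$.

We have $|R|\le|u|$ on I, and on all of ℝ when β = 2. When β = 1, (11) gives $|T(x)|\le C\kappa|x|^{-3/2}(|x|-\kappa)^{-1/2}$ outside I. In both cases $\|T\|_1\le C$.

Define

$$\Theta(\zeta)=\frac{\zeta-i\kappa}{\zeta+i\kappa}\prod_{z\in Z}\Big(\frac{\zeta-z-i}{\zeta-z+i}\Big)^3.$$

On ℝ we have |Θ| = 1 and $|\Theta'|\le2/\kappa+6\Delta\le8\Delta$. Let $T_+$ be the sum of the principal parts of T in the lower half-plane, so that $T=2\operatorname{Re}T_+$ on ℝ. For Im ζ > 0,

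$$T_+'(\zeta)=\frac1{2\pi i}\int_{\mathbb R}T(t)\Big(\frac{1-\Theta(\zeta)/\Theta(t)}{t-\zeta}\Big)^2dt.$$

To see this, expand the square. The first term is Cauchy's formula. The other two vanish because $T/\Theta$ and $T/\Theta^2$ are holomorphic in the lower half-plane.

Now let ζ tend to a real point x. The limiting kernel has modulus at most $\min\{64\Delta^2,4(t-x)^{-2}\}$, whose integral in x is 64Δ. Thus $\|T'\|_1\le C\Delta$. Finally, $|R'|\le2|T'|+2|R|$ on I, and Δ ≥ 1. ∎

We now prove the theorem. Write $M_v=\max_IR_v$. By Lemma 10 and compactness, $M_v$ has a positive lower bound on the unit sphere.

For ‖v‖ ≤ 1, let $P_v$ be the probability measure on I with density proportional to $e^{\lambda R_v}$. The functions $R_v$ are uniformly Lipschitz. We can therefore fix λ so large that $\int R_v\,dP_v\ge M_v/2$ whenever ‖v‖ = 1.

Let $x_j(v)$ be the $(j-\frac12)/n$ quantile of $P_v$, and put $V(v)=\frac1n\sum_j\Psi(x_j(v))$. This map is continuous on the unit ball. Divide I into n intervals of $P_v$-mass 1/n, and bound the oscillation of $R_v$ on each by its variation there. For ‖v‖ = 1 and $C_0$ large enough, this gives

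$$\langle v,V(v)\rangle\ge\int R_v\,dP_v-\frac1n\int_I|R_v'|\ge\frac{M_v}4.$$

Let $\boldsymbol\alpha=(\alpha_z,\alpha_z')_{z\in Z}$. For small ε > 0, we have $\langle v,V(v)-\epsilon\boldsymbol\alpha\rangle>0$ on the sphere. By Brouwer's theorem, $V(v)=\epsilon\boldsymbol\alpha$ for some v in the ball. The points $x_j(v)$ are the required sample. ∎

## Appendix C: Proof of Theorem 6

Let γ = β − 1 ≥ 1, and let K be the density of Section IV-A. We first construct a continuous distribution of samples and then discretize it.

*Step 1: deconvolution.* Let X be the space of holomorphic functions h on S that are real on ℝ and satisfy

$$\|h\|_X^2=\sup_{|y|<1}\int_{\mathbb R}\big(|h|^2+|h'|^2\big)(x+iy)\,dx<\infty.$$

By the Paley–Wiener theorem for a strip, X is equivalently described by the squared norm $\int(1+\xi^2)e^{2|\xi|}|\hat h(\xi)|^2d\xi$.

The transform $\hat K(\xi)$ is a positive multiple of $|\xi|^{\gamma-1/2}\mathsf K_{\gamma-1/2}(|\xi|)$, where $\mathsf K$ is the modified Bessel function. Thus $\hat K(\xi)\asymp(1+|\xi|)^{\gamma-1}e^{-|\xi|}$. Convolution with K is therefore an isomorphism from the real Sobolev space $H^\gamma(\mathbb R)$ onto X. Recall also that $\|v\|_\infty\le C\|v\|_{H^\gamma}$.

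*Step 2: a multiplier that vanishes on Z.* With B as in (10), put

$$E(w)=\frac{\cosh(\pi w/4)}{\cosh(\pi w/4)+e^{\pi\Lambda/4}},\qquad Q=(BE)^2.$$

On ℝ, Q is nonnegative and vanishes exactly on Z, to order two.

For $w=x+iy\in S$, write $\eta=e^{\pi(\Lambda-|x|)/4}$. Since $\operatorname{Re}\cosh(\pi w/4)\ge\frac13e^{\pi|x|/4}$, we have

$$|E|\le C\min\{1,\eta^{-1}\},\qquad|1-E|+|E'|\le C\min\{1,\eta\}.$$

The factors of B have modulus at most 1, so

$$|1-B^2|+|B'|\le C\sum_ze^{-\pi|x-z|/2}\le C\eta^2.$$

Together, these bounds give $|1-Q|+|Q'|\le C\min\{1,\eta\}$ on S.

*Step 3: a contraction.* Let $D=\kappa-\Lambda\ge4$. Choose a smooth function χ with values in [0, 1] that is 0 for |x| ≤ κ − 1 and equals 1 exactly for |x| ≥ κ. We can choose it with each derivative bounded independently of κ. For $a\in\mathbb R$, $v\in H^\gamma$ and $\sigma=\chi\cdot(a+v)$, we claim that

$$\|(1-Q)(K*\sigma)\|_X\le CD^{-1/2}\big(|a|+\|v\|_{H^\gamma}\big).\tag{12}$$

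First consider $|x|\le\kappa-D/2$. In S we have $|K(w)|+|K'(w)|\le C|\operatorname{Re}w|^{-2}$ whenever $|\operatorname{Re}w|\ge1$. Hence $K*\sigma$ and its derivative are at most $C\|\sigma\|_\infty/(\kappa-|x|)$ in modulus. This region contributes at most $CD^{-1/2}\|\sigma\|_\infty$.

Next consider $|x|\ge\kappa-D/2$. On each horizontal line, $|1-Q|+|Q'|$ has supremum and $L^2$ norm at most $Ce^{-\pi D/8}$ over this region. We have $\|K*(\chi v)\|_X\le C\|v\|_{H^\gamma}$. Also, $\|K*\chi'\|_X\le C$, so $(K*\chi)'$ is bounded by C on S. Integrating vertically from ℝ bounds $K*\chi$ as well. This proves (12).

Define $\mathcal Av\in H^\gamma$ by

$$K*\mathcal Av=(1-Q)\,\big(K*[\chi\cdot(1+v)]\big).$$

For D large, (12) shows that the affine map $\mathcal A$ is a contraction whose fixed point v satisfies $\|v\|_\infty\le1/2$. Put $\sigma=\chi\cdot(1+v)$ and $\nu=(1-\chi)(1+v)$. Both are nonnegative, and ν has support I. Since $\nu=1+v-\sigma$,

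$$K*\nu=1-Q\cdot(K*\sigma).$$

On ℝ we have $K*\sigma>0$. Thus $K*\nu$ attains its maximum value 1 exactly on Z, with negative second derivative there. It tends to zero at infinity.

*Step 4: a finite sample.* We use the following case of the theorem of [15]. Given a probability measure with full support on a compact interval and finitely many continuous functions, there is a finite set on which the average of each function equals its integral.

Apply this to the normalization $\bar\nu$ of ν and the functions

$$K(z-x),\quad K'(z-x)\quad(z\in Z),\qquad x,\ x^2,\ \dots,\ x^k.$$

The resulting empirical measures $\nu_k$ converge weakly to $\bar\nu$ as k → ∞. Hence $K*\nu_k\to K*\bar\nu$ uniformly on ℝ, together with the first two derivatives. The values and first derivatives on Z agree exactly.

For large k, the function $K*\nu_k$ is therefore strictly concave on fixed neighborhoods of the points of Z. Outside them, it is smaller than its common value on Z. Its maximizers, which are the minimizers of $\mathcal L$, are exactly Z. ∎

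## Appendix D: Proof of Theorem 8

Put $l=\frac2\pi\log(1+\frac\kappa ne^{\pi\kappa/2})$, and note that l ≤ 2κ. We must show that $\mathcal N(n,\kappa)\asymp nl/\kappa$.

**Lower bound.** Suppose first that $n\ge2C_0\kappa$. Let $h=A\kappa/n$ for a large absolute constant A, and let $N=\lfloor l/h\rfloor$. If N ≥ 1, the set $Z=\{0,h,\dots,(N-1)h\}$ satisfies

$$\sum_{z\in Z}e^{\pi z/2}\le\frac{e^{\pi l/2}-1}h=\frac{e^{\pi\kappa/2}}A,\qquad\Delta(Z)\le1+\frac\pi h.$$

For A large, Theorem 5 applies. At least one minimum always exists, so $\mathcal N\ge\max\{1,N\}\ge nl/(2A\kappa)$.

If $n<2C_0\kappa$, it suffices to prove $\mathcal N\ge cn$. This is trivial for $n<2C_0$. Otherwise, apply the previous case at the smaller noise level $\kappa'=n/(2C_0)$, for which the corresponding l is at least $c\kappa'$.

**Upper bound.** Let $f=\mathcal L'$. If l ≤ 1, then $nl/\kappa\asymp e^{\pi\kappa/2}$, and Theorem 4 suffices. If l ≥ κ/100, it suffices that f is a nonzero rational function with numerator of degree less than 4n.

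Assume from now on that 1 < l < κ/100, and put

$$H=e^{\pi(\kappa-l)/2}\le n/\kappa.$$

By Theorem 4, f has at most CH real zeros outside [−l, l]. Let $Z_0$ be its set of zeros in [−l, l]. We may assume that $|Z_0|\ge H$.

*Step 1: the samples are sparse near the center.* We have |f| ≤ C on $|\operatorname{Im}t|\le1/2$. Dividing out zeros in this strip and applying the maximum principle gives

$$|f(t)|\le C\prod_{z\in Z_0}\tanh\frac{\pi|t-z|}2\qquad(t\in\mathbb R).\tag{13}$$

This inequality is valid for any set of real zeros. For |t| ≤ κ/4 it yields

$$|f(t)|\le C\exp\big(-He^{-\pi(\kappa/4+l)}\big)\le Ce^{-\kappa}.$$

We claim that each unit interval in [−κ/8, κ/8] contains at most Cn/κ samples.

If β = 2, then $f=-U'$, where $U(t)=\frac1n\sum_j(1+(t-x_j)^2)^{-1}$. The positive function U has integral π and varies by at most $C\kappa e^{-\kappa}$ on [−κ/4, κ/4]. Hence U ≤ C/κ there, which gives the claim.

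If β = 1, then $f=2k*P$, where $k(t)=t/(1+t^2)$ and P is the empirical measure. From $\hat k(\xi)=-i\pi\operatorname{sgn}(\xi)e^{-|\xi|}$ we get $(k*k)(t)=-2\pi/(4+t^2)$. Use a smooth cutoff to write $k=k_0+k_1$, where $k_0$ is bounded by 1 and supported in [−κ/8, κ/8], and

$$\|k_1\|_2\le C\kappa^{-1/2},\qquad\|k_1'\|_2\le C\kappa^{-3/2}.$$

Since $|\hat k|\le\pi$, we have $\|k*k_1\|_\infty^2\le C\|k_1\|_2\|k_1'\|_2\le C\kappa^{-2}$. For |t| ≤ κ/8, it follows that

$$\frac1n\sum_j\frac{2\pi}{4+(t-x_j)^2}=-\tfrac12(k_0*f)(t)-(k_1*k*P)(t)\le\frac C\kappa.$$

This proves the claim for β = 1.

*Step 2: f is not too small near l.* Take G from Appendix A. The point t = l corresponds to $w_0=e^{-\pi/2}/H$. On the circle $|w-1|=1-w_0$, the mean of log|G| is at least log|G(1)| = 0. By (5), the mean of its negative part is at most 1 + 2β.

The arc $|w-w_0|\le w_0/2$ of this circle has angular length at least $w_0$. It therefore contains a point where $\log|G|\ge-CH$. Also, $f(\kappa+1)\ge c\kappa^{-3}$. In the original variable, we obtain a complex point $t_0$ with

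$$|t_0-l|\le\tfrac2\pi\log2<\tfrac12,\qquad\log|f(t_0)|\ge-CH.$$

*Step 3: counting zeros against poles.* Apply Jensen's formula for meromorphic functions to f on the disc $|t-t_0|\le6l$. Every point of $Z_0$ lies within 3l of $t_0$.

The poles of f are the points $x_j\pm i$. They have order at most two and lie at distance at least 1/2 from $t_0$. Those in the disc have $|x_j|\le8l<\kappa/8$, so Step 1 applies to them. Finally, $|f(t)|\le C\big||\operatorname{Im}t|-1\big|^{-\beta}$, so the mean of log|f| on the boundary circle is at most C. Therefore

$$|Z_0|\log2\le\frac{Cn}\kappa\sum_{s=0}^\infty\log^+\frac{6l}{\max\{s,1/2\}}+C+CH\le\frac{Cnl}\kappa.\qquad∎$$

## Appendix E: Proof of Corollary 9

By the first-order optimality condition [16], an NPMLE Π is supported on the global maximizers of

$$\theta\mapsto\sum_j\frac{K(x_j-\theta)}{(K*\Pi)(x_j)}.$$

These lie in I. By the weighted form of Theorem 4, there are at most $Ce^{\pi\kappa/2}$ of them.

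For the lower bound we may assume that κ is large. Choose $Z\subset[-1,1]$ with $|Z|=\lfloor ce^{\pi\kappa/2}\rfloor$, where c is small enough for Theorem 6 to apply. Take ν from Appendix C, and let $\Pi_0$ be uniform on Z. Since $K*\nu=1$ on Z, the function $g=(K*\Pi_0)\,\nu$ is a probability density on I. For every probability measure Π, Jensen's inequality gives

$$\int g\log\frac{K*\Pi}{K*\Pi_0}\le\log\int(K*\nu)\,d\Pi\le0.$$

Equality throughout forces $K*\Pi=K*\Pi_0$ on I. By analyticity and the positivity of $\hat K$, this means $\Pi=\Pi_0$. So $\Pi_0$ is the unique maximizer of the expected log-likelihood under g.

Now take samples in I whose empirical measures converge weakly to g. The average log-likelihood is jointly weakly continuous in the data distribution and the mixing distribution, both supported on the compact set I. Hence the NPMLEs converge weakly to $\Pi_0$. Eventually they have an atom near each point of Z, and so at least |Z| atoms. ∎
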